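# Broad Resonances of Random Contractions with Arbitrarily Oriented Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contractions $A=u\sqrt{1-T}$, where $u$ is an $N\times N$ matrix from the circular unitary ensemble and the coupling $0\le T\le1$ has rank at most $M$. For fixed $T$, Fyodorov and Sommers found that the eigenvalues lie at distances of order $1/N$ from the unit circle. We determine how much of this survives when $T$ may depend on $u$. With high probability, for every coupling and all large $y\le N$, the fraction of eigenvalues with $|z|\le1-y/N$ is at most $(1+o(1))\pi M/\sqrt{8\ln y}$. We construct one set of $M$ ideal channels that attains this bound simultaneously for all $y$ with $M^2\ll\ln y\le\ln N$. In particular, a single channel can bring about $\pi N/\sqrt{8\ln N}$ eigenvalues to the origin, and no more. The spectrum concentrates on the unit circle uniformly in the coupling if and only if $M=o(\sqrt{\ln N})$.

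---

A conservative linear system with discrete time, when left without input, evolves under a contraction

$$A=u\sqrt{1-T},\qquad 0\le T\le 1,\qquad \operatorname{rank}T\le M. \tag{1}$$

The $N\times N$ unitary matrix $u$ describes the closed system, and the Hermitian matrix $T$ describes its coupling to the outside. The nonzero eigenvalues $T_c$ of $T$ are the transmission coefficients, and the corresponding eigenvectors are the channels. A channel with $T_c=1$ is called ideal. The eigenvalues $z_1,\dots,z_N$ of $A$, counted with algebraic multiplicity, are the resonances. Those close to the unit circle are long-lived, and those far from it are broad.

Chaotic dynamics without time-reversal symmetry is modelled by drawing $u$ from the circular unitary ensemble (CUE). Życzkowski and Sommers [1] solved the case of ideal channels, and Fyodorov and Sommers [2] solved the case of arbitrary $T_c$. For $N\to\infty$ at fixed $M$, the resonances sit at $|z|=1-y/N$ with $y$ of order one and have universal determinantal correlations. This gives, in particular, the limit of the mean of

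$$F_T(y)=\frac1N\,\#\{j:\ |z_j|\le 1-y/N\},\qquad 0<y\le N. \tag{2}$$

For large $y$ that limit behaves as $M/(2y)$ if all channels are ideal, and it decays exponentially if none is. Other symmetry classes were treated for one channel in [3], and the subject is reviewed in [4].

In these results the channels are chosen independently of $u$. In system theory, however, a coupling is usually designed for the system at hand. If $u$ is also at our disposal, one channel produces any resonances we like [5], but for a given $u$ there are constraints. The exact law of [2] cannot hold for every coupling, since one may open $M$ eigenvectors of $u$ and leave the others untouched. The natural question concerns the scale on which that law rests. Must most resonances stay within $O(1/N)$ of the circle, however the channels are oriented?

Our aim is to answer this question with the sharp constant. Write $\zeta=e^{2\pi ix/N}$ and measure all lengths and distances along the circle in the variable $x$, so that the mean level spacing is one. Put

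$$\langle f\rangle=\frac1N\int_0^N f\,dx,\qquad P_a(x)=\frac{1-|a|^2}{|\zeta-a|^2},\qquad \omega(a,I)=\frac1N\int_I P_a\,dx .$$

For $|a|<1$ one has $\langle P_a\rangle=1$. Let $u$ be a CUE matrix. For every $0<\varepsilon<1$ there are constants $C_\varepsilon,c_\varepsilon>0$ for which the following three statements hold.

**(A)** *Let $C_\varepsilon\le y_0\le N$. With probability at least $1-y_0^{-c_\varepsilon}$, for every $M$ and every $T$ as in Eq.(1),*

$$F_T(y)\le(1+\varepsilon)\frac{\pi M}{\sqrt{8\ln y}}\qquad\text{for all } y_0\le y\le N. \tag{3}$$

**(B)** *Let $e^{C_\varepsilon M^2}\le y_0\le N$. With probability at least $1-y_0^{-c_\varepsilon}$, there is an orthogonal projector $T$ of rank $M$ such that*

$$F_T(y)\ge(1-\varepsilon)\frac{\pi M}{\sqrt{8\ln y}}\qquad\text{for all } y_0\le y\le N. \tag{4}$$

**(C)** *Fix $\rho<1$, let $M=o(\sqrt{\ln N})$, and put $\Pi_*=\pi MN/\sqrt{8\ln N}$. With probability tending to one, the following is true of every finite list of points $|a_j|\le\rho$, with $\Pi=\max_x\sum_jP_{a_j}(x)$. If $\Pi\le(1-\varepsilon)\Pi_*$, some projector $T$ of rank $M$ makes all the $a_j$ resonances, with their multiplicities. If $\Pi\ge(1+\varepsilon)\Pi_*$, no $T$ as in Eq.(1) does so.*

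Statement (A) is a lower bound on the number of long-lived resonances. It shows that for fixed $M$ the scale $1/N$ of [2] persists for all couplings. By (B), the tail $M/(2y)$ has to be replaced by $\pi M/\sqrt{8\ln y}$, and no better bound is possible.

The two statements also give the admissible number of channels. For fixed $0\le\rho<1$,

$$\sup_T\frac1N\#\{j:|z_j|\le\rho\}\to0\ \text{ in probability}\quad\Longleftrightarrow\quad M=o(\sqrt{\ln N}). \tag{5}$$

One direction is (A) with $y_0=(1-\rho)N$. The other is (B) with $y_0=N$, using only $\min(M,\lfloor\sqrt{\ln N/C_\varepsilon}\rfloor)$ of the channels.

For one channel the problem reduces to finding a quadrature rule with nonnegative weights, a connection that goes back to Clark [6]. Such rules are known to exist on scattered nodes up to a degree comparable with the inverse of the largest gap [7], and the largest CUE gap was found by Ben Arous and Bourgade [8]. Together these would give the order of magnitude for $M=1$ and $y=N$.

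They cannot give the constant. A generic set of $2m$ nodes, however evenly spaced, supports no rule of degree $m$, because the trigonometric polynomial of degree $m$ vanishing on it has nonzero mean. A criterion based on the largest gap alone therefore loses a factor of at least two. We use instead a criterion based on local *sums of squared gaps*. Its proof involves an inequality of Wirtinger type, a tool familiar from irregular sampling [9]. The same sums of squares govern the probability of the gaps, which is why the constants in Eqs.(3,4) agree.

We begin with two facts valid for any unitary $u$. The first is a form of the classical bound on the spectral shift under a perturbation of finite rank. Call an open arc *empty* if it contains no eigenvalue of $u$.

**(I)** *For every empty arc $I$ and every $T$ as in Eq.(1),*

$$\sum_{|z_j|<1}\omega(z_j,I)\le M. \tag{6}$$

To see this, write $1-\sqrt{1-T}=WW^\dagger$, where $W$ is an $N\times M$ matrix with $\|W\|\le1$. For $\zeta\in I$,

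$$\frac{\det(1-\zeta A^\dagger)}{\det(1-\zeta u^\dagger)}=\det X,\qquad X=1_M+W^\dagger\frac{\zeta u^\dagger}{1-\zeta u^\dagger}W .$$

The Hermitian part of $X$ is $1-W^\dagger W/2\ge1/2$. Hence $\operatorname{Im}\operatorname{Tr}\ln X$ is a continuous branch of $\arg\det X$ with values in $(-\pi M/2,\pi M/2)$. On the other hand,

$$\frac{d}{dx}\arg(1-\zeta\bar a)=\frac\pi N\,(1-P_a),$$

with $P_a=0$ when $|a|=1$. The argument of $\det X$ therefore decreases along $I$ by $\pi\sum_j\omega(z_j,I)$, and Eq.(6) follows.

The second fact goes in the opposite direction. From now on $0<\eta\le1/30$ and $K=\eta^{-2}$. Let $Z$ be a nonempty set of distinct eigenvalues $\zeta_l$ of $u$, with unit eigenvectors $e_l$ spanning a subspace $E_Z$. Denote by $\Sigma_Z(x,t)$ the supremum of $\sum_i|I_i|^2$ over all families of disjoint open arcs $I_i$ that avoid $Z$ and have their centres within distance $Kt$ of $x$.

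**(II)** *Let a function $\tau$ on the circle satisfy*

$$\eta^{-3}\le\tau\le\frac{\eta N}2,\qquad|\tau(x)-\tau(x')|\le|x-x'|^{1/3},\qquad \Sigma_Z(x,t)\le t^2\ \text{ for all } t\ge\tau(x). \tag{7}$$

*Let the points $a_0=0,a_1,\dots,a_m$ of the open unit disc satisfy*

$$\frac1N\sum_{j=0}^mP_{a_j}(x)\le\frac{1-10\eta}{\tau(x)}\qquad\text{for all }x. \tag{8}$$

*Then there is a unit vector $v\in E_Z$ such that $a_0,\dots,a_m$, with their multiplicities, are eigenvalues of $u(1-vv^\dagger)$ on $E_Z$.*

We first reduce this to an inequality. Put $Q(z)=\prod_{j=1}^m(1-\bar a_jz)$. Let $\mathcal R$ be the space of functions $g/|Q|^2$ on the circle, where $g$ is a trigonometric polynomial of degree at most $m$. Suppose there are weights $\mu_l\ge0$ with

$$\sum_l\mu_lR(\zeta_l)=\langle R\rangle\qquad\text{for all }R\in\mathcal R. \tag{9}$$

Since $1\in\mathcal R$, the vector $v=\sum_l\sqrt{\mu_l}\,e_l$ has unit length. On $E_Z$ we have

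$$\det\big(z-u(1-vv^\dagger)\big)=z\,\det(z-u)\sum_l\frac{\mu_l}{z-\zeta_l}. \tag{10}$$

If $a$ occurs $p$ times among $a_1,\dots,a_m$, the functions $(\zeta-a)^{-1},\dots,(\zeta-a)^{-p}$ belong to $\mathcal R$ and have mean zero. By Eq.(9), the last sum in Eq.(10) then vanishes at $a$ to order at least $p$, as required.

By the Farkas lemma, the weights exist if every real $R=g/|Q|^2\in\mathcal R$ that is nonnegative on $Z$ has $\langle R\rangle\ge0$. After adding an arbitrarily small constant we may assume that $R>0$ on $Z$.

The zeros of $g$ of odd order cut the circle into arcs on which $g$ is alternately nonnegative and nonpositive. The arcs of the second kind avoid $Z$. Let them have lengths $s_i$ and centres $\gamma_i=e^{2\pi ic_i/N}$, and let $r_i\le\pi s_i/N$ be the chord from the centre to an endpoint. The quotient of $g$ by $\prod_i(|\zeta-\gamma_i|^2-r_i^2)$ is a nonnegative trigonometric polynomial. The Fejér–Riesz theorem therefore gives

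$$R=|H|^2\prod_i\Big(1-\frac{r_i^2}{|\zeta-\gamma_i|^2}\Big)\ \ge\ |H|^2\Big(1-\sum_i\frac{r_i^2}{|\zeta-\gamma_i|^2}\Big), \tag{11}$$

where $QH$ is a polynomial of degree at most $m$ vanishing at every $\gamma_i$. When all factors lie in $[0,1]$, the inequality is the usual product inequality. Otherwise exactly one factor is negative, because the arcs are disjoint, and the product is at least that factor.

To estimate the terms of Eq.(11) we use Clark's identity [6]. Let $B$ be a Blaschke product with zeros $b_1,\dots,b_n$, and let $|\alpha|=1$. If $G$ is a polynomial of degree less than $n$ divided by $\prod_j(1-\bar b_jz)$, then

$$\langle|G|^2\rangle=\sum_{B(\zeta)=\alpha}\frac{|G(\zeta)|^2}{|B'(\zeta)|},\qquad\text{where }\ |B'|=\sum_jP_{b_j}. \tag{12}$$

We also note that Eq.(7) gives $(K\tau)^{1/3}\le\eta\tau$, so that

$$|\tau(x')-\tau(x)|\le\eta\,n^{1/3}\tau(x)\qquad\text{if }|x'-x|\le nK\tau(x). \tag{13}$$

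Fix $i$, and put $\tau_i=\tau(c_i)$, $\delta=\tau_i/(\eta N)\le1/2$ and $b=(1-\delta)\gamma_i$. Take $B$ with zeros $a_0,\dots,a_m,b$, and take $\alpha=-B(\gamma_i)$. Since $P_b\le2/\delta$, Eqs.(8,13) give $|B'|\le(1-7\eta)N/\tau_i$ within distance $\tau_i$ of $c_i$.

The argument of $B$ changes by at least $\pi$ between $\gamma_i$ and any node of Eq.(12). All nodes are therefore at distance at least $\ell=\tau_i/(2-14\eta)$ from $c_i$. In other words, $|\zeta-\gamma_i|\ge d=2\sin(\pi\ell/N)$ at every node. Introduce the weight

$$w_i(x)=\frac{\delta^2}{|1-\bar b\zeta|^2}=\frac{\delta^2}{\delta^2+(1-\delta)|\zeta-\gamma_i|^2}\le\min\Big(1,\ \frac{\tau_i^2}{8\eta^2|x-c_i|^2}\Big). \tag{14}$$

At the nodes we have $|\zeta-\gamma_i|^{-2}\le(d^{-2}+\delta^{-2})w_i$. Using $\sin^{-2}\theta\le\theta^{-2}+1$ for $0<\theta\le\pi/2$, we find

$$d^{-2}+\delta^{-2}\le\frac{N^2}{\pi^2\tau_i^2}\big[(1-7\eta)^2+11\eta^2\big]\le(1-3\eta)\frac{N^2}{\pi^2\tau_i^2}.$$

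Both $H/(\zeta-\gamma_i)$ and $H/(1-\bar b\zeta)$ are admissible in Eq.(12). Applying it to the first, estimating at the nodes, and then applying it to the second, we obtain

$$\Big\langle\frac{r_i^2|H|^2}{|\zeta-\gamma_i|^2}\Big\rangle\le(1-3\eta)\frac{s_i^2}{\tau_i^2}\,\langle w_i|H|^2\rangle. \tag{15}$$

It remains to bound $\sum_is_i^2w_i(x)/\tau_i^2$ at a given $x$. Write $\tau=\tau(x)$. By Eqs.(7,13), the arcs with $|c_i-x|\le K\tau$ contribute at most $(1-\eta)^{-2}$.

For $n\ge1$, the centres with $nK\tau<|c_i-x|\le(n+1)K\tau$ lie in two arcs of length at most $K\tau$. By Eq.(13), we may use Eq.(7) at the midpoints of these arcs with $t=2n^{1/3}\tau$. For these centres, then, $\sum s_i^2\le8n^{2/3}\tau^2$, and by Eq.(14) they contribute at most $\eta^2n^{-4/3}$. Altogether,

$$\sum_i\frac{s_i^2}{\tau_i^2}\,w_i(x)\le(1-\eta)^{-2}+4\eta^2\le1+3\eta .$$

Together with Eqs.(11,15) this gives $\langle R\rangle\ge0$, and (II) is proved.

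So far $u$ has been arbitrary. We now draw it from the CUE, and need two estimates on its gaps. The first says that long empty arcs occur almost everywhere.

**(III)** *Let $L\le N$ be large enough in terms of $\eta$. With probability at least $1-L^{-\eta}$, a given arc of length $L$ contains an empty arc of length $s(L)=(1-\eta)\sqrt{8\ln L}/\pi$.*

We follow the second moment argument of [8]. By [10], the probability $p(s)$ that a given arc of length $s$ is empty satisfies

$$\ln p(s)=N^2\ln\cos\frac{\pi s}{2N}-\frac14\ln\Big(N\sin\frac{\pi s}{2N}\Big)+O(1)$$

uniformly for $s_0\le s\le N/2$, where $s_0$ is an absolute constant. For $s=s(L)$ the right side is $-(1-\eta)^2\ln L+O(\ln s)$. Among $\lfloor L/s\rfloor$ disjoint subarcs of length $s$, the mean number of empty ones is thus at least $L^\eta$. Emptiness of two disjoint arcs is negatively correlated, by Fischer's inequality for the corresponding Fredholm determinants. The variance of the number of empty subarcs is therefore at most its mean, and Chebyshev's inequality gives (III).

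The second estimate limits sums of squares. Call an open arc *sparse* if it contains at most $2M$ eigenvalues.

**(IV)** *Let $J$ be an arc of length $L\ge1$, possibly the whole circle. The probability that $J$ contains disjoint sparse arcs whose lengths satisfy $\sum_is_i^2\ge t^2$ is at most*

$$\exp\big(-\pi^2t^2/8+15ML\big). \tag{16}$$

Here we use the monotone form of the strong Szegő theorem, see Lemma 2.3 of [11]. Let $x_1,\dots,x_N$ be the positions of the eigenvalues. For a real continuous $N$-periodic function $f$ with Fourier coefficients $f_k$, it states that

$$\mathbb E\,e^{\sum_jf(x_j)}\le\exp\Big(\int_0^Nf\,dx+\mathcal A(f)\Big), \tag{17}$$

where

$$\mathcal A(f)=\sum_{k\ge1}k|f_k|^2=\frac1{8\pi^2}\int_0^N\!dx\int_{\mathbb R}dx'\,\frac{(f(x)-f(x'))^2}{(x-x')^2}.$$

Take fixed disjoint arcs with centres $c_i$ and lengths $s_i$. Let $h$ be the periodized sum of the semicircles $\sqrt{(s_i^2/4-(x-c_i)^2)_+}$. For one semicircle on the line, the double integral over $\mathbb R^2$ equals $\pi^2s_i^2/4$. For nonnegative functions with disjoint supports, the cross terms in that integral are nonpositive. Hence

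$$\mathcal A(h)\le\frac1{32}\sum_is_i^2,\qquad\int_0^Nh\,dx=\frac\pi8\sum_is_i^2 .$$

If all the arcs are sparse, then $\sum_jh(x_j)\le M\sum_is_i$. Markov's inequality and Eq.(17) with $f=-2\pi h$ bound the probability of this event by

$$\exp\Big(-\frac{\pi^2}8\sum_is_i^2+2\pi M\sum_is_i\Big).$$

Now shrink an arbitrary family of arcs in $J$ to arcs with integer endpoints, discarding those that disappear. This lowers $\sum s_i^2$ by at most $4L$, and there are at most $4^{L+1}$ resulting families. A union bound gives Eq.(16).

We can now prove (A). Given a large $y\le N$, cut the circle into equal arcs $J$ of length $L\in[\eta y/2,\eta y]$. Let $\Omega(J)$ be the sum of $\omega(z_j,J)$ over the resonances with $|z_j|\le1-y/N$, so that $NF_T(y)=\sum_J\Omega(J)$. For each of these resonances $|\partial_x\ln P_{z_j}|\le4\pi/y$. If $J$ contains an empty arc of length $s(L)$, Eq.(6) therefore gives

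$$\Omega(J)\le e^{4\pi\eta}ML/s(L).$$

Call the remaining arcs $J$ exceptional. For them, Eq.(6) applied between consecutive eigenvalues gives $\Omega(J)\le M(1+n_J)$, where $n_J$ is the number of eigenvalues in $J$. This number has mean $L$ and variance at most $L$. By (III) and the Cauchy–Schwarz inequality, the sum of $1+n_J$ over the exceptional arcs has mean at most $2NL^{-\eta/2}$. Outside an event of probability $2L^{-\eta/4}$, which does not depend on $T$ or $M$, we thus have

$$F_T(y)\le M\Big(\frac{e^{4\pi\eta}}{s(L)}+L^{-\eta/4}\Big). \tag{18}$$

Apply Eq.(18) at $y=y_0,2y_0,4y_0,\dots$, and use the monotonicity of $F_T$ in between. For large $y_0$ the failure probabilities add up to less than $y_0^{-\eta/8}$. Choosing $\eta$ small in terms of $\varepsilon$ proves (A).

To prove (B) we have to choose the function $\tau$ and the points $a_j$ of (II). For positive integers $n$ put

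$$Y_n=\exp\big[(1-4\eta)\pi^2n^2/8\big].$$

Let $n_0$ and $n_1$ be the least integers with $Y_{n_0}\ge y_0$ and $Y_{n_1}\ge N$. By taking $C_\varepsilon$ large we may assume that $n_0\ge100M\eta^{-3}$, and that $n_0$ and $N$ exceed any prescribed function of $\eta$.

For an integer point $k$ of the circle and an integer $n\ge n_0$, call the pair $(k,n)$ *bad* if the points within distance $4Kn$ of $k$ contain disjoint sparse arcs with $\sum s_i^2\ge n^2$. By Eq.(16),

$$\operatorname{Prob}\{(k,n)\text{ is bad}\}\le e^{-(1-\eta)\pi^2n^2/8}\le Y_n^{-1-3\eta}. \tag{19}$$

Outside an event of probability $2N^{-3\eta}$ there is no bad pair with $n\ge n_1$, and we assume this from now on. Define

$$\tau(x)=\max\Big\{n_0,\ \max_{(k,n)\text{ bad}}\big(n+2-|x-k|^{1/3}\big)\Big\}. \tag{20}$$

Then $n_0\le\tau\le n_1+1$, and the first two conditions of Eq.(7) hold.

Number the eigenvalues, which are almost surely distinct, consecutively around the circle. Split them into classes $Z_1,\dots,Z_M$ according to their number modulo $M$. An open arc that avoids one class is sparse.

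The last condition of Eq.(7) holds for each class. Indeed, suppose that $t\ge\tau(x)$ and $\Sigma_{Z_c}(x,t)>t^2$. In a family witnessing this, shorten any arc longer than $t$ to length $t$ about its centre. The resulting family shows that $(k,\lfloor t\rfloor)$ is bad, where $k$ is the integer nearest to $x$. Then $\tau(x)\ge\lfloor t\rfloor+1>t$, a contradiction.

The points $a_j$ are arranged in layers. Put $\kappa=1-13\eta$. For $n_0\le n<n_1$, layer $n$ consists of $m_n=\lfloor\kappa N/(n(n+1))\rfloor$ equally spaced points on the circle $|z|=1-Y_n/N$. Layer $n_1$ consists of $\lfloor\kappa N/n_1\rfloor$ points at the origin, one of which serves as $a_0$. Then, for every bad pair $(k,n)$, we delete from layers $n_0,\dots,n$ all points whose angular position is within distance $Y_n^{1+\eta}$ of $k$.

Let us verify Eq.(8). For $m$ equally spaced points of modulus $r$, the sum of the kernels $P_a$ is at most $m(1+r^m)/(1-r^m)$. In a layer $n<n_1$ we have $r^{m_n}\le\exp(-Y_n/(4n^2))$, so this sum is at most $(1+\eta)m_n$. The layers with index at least $n$ therefore contribute at most

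$$(1+\eta)\kappa/n \tag{21}$$

to the left side of Eq.(8). This settles all points where $\tau(x)=n_0$.

At any other point, the maximum in Eq.(20) is attained by a bad pair $(k,n)$. Then $\tau(x)\le n+2$ and $|x-k|\le(n+2)^3$. The surviving points of layers $n_0,\dots,n$ are thus at angular distance $D\ge Y_n^{1+\eta}/2$ from $x$. Such a point $a$ has $|\zeta-a|\ge2D/N$, and hence $P_a(x)/N\le Y_n/(2D^2)$. Points of one layer are at least a unit distance apart, so these layers together contribute $O(nY_n^{-\eta})$.

Using Eq.(21) for the remaining layers, we get

$$\frac{\tau(x)}N\sum_jP_{a_j}(x)\le(1+\eta)\kappa\,\frac{n+2}{n+1}+O(n^2Y_n^{-\eta})\le1-10\eta ,$$

which is Eq.(8).

Statement (II) now supplies unit vectors $v_c\in E_{Z_c}$ for $c=1,\dots,M$. The subspaces $E_{Z_c}$ are mutually orthogonal and invariant under $u$. Therefore $T=\sum_cv_cv_c^\dagger$ is a projector of rank $M$, and the spectrum of $A=u(1-T)$ contains $M$ copies of the list of surviving points.

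It remains to count these points. By Eq.(19), a given point of layer $n$ is deleted with probability at most

$$\sum_{n'\ge n}3Y_{n'}^{1+\eta}\,Y_{n'}^{-1-3\eta}\le6Y_n^{-2\eta}.$$

By Markov's inequality, outside an event of probability $12\eta^{-1}y_0^{-2\eta}$ no layer loses more than a fraction $\eta$ of its points. Given $y\in[y_0,N]$, let $n$ be the least integer with $Y_n\ge y$. All points of layers $n,\dots,n_1$ have modulus at most $1-y/N$. Since $n_1^2\le\eta N$,

$$F_T(y)\ge\frac MN(1-\eta)\Big(\frac{\kappa N}n-n_1\Big)\ge(1-15\eta)\frac Mn,\qquad n\le1+\frac{\sqrt{8\ln y}}{\pi\sqrt{1-4\eta}}. \tag{22}$$

For $\eta$ small in terms of $\varepsilon$ this is Eq.(4), and (B) is proved.

Statement (C) follows from the same ingredients. Cut the circle into a fixed number of equal arcs, on each of which every $P_a$ with $|a|\le\rho$ varies by a factor of at most $1+\eta$. By (III), with probability tending to one each of them contains an empty arc of length $s=(1-2\eta)\sqrt{8\ln N}/\pi$. Suppose all the $a_j$ are resonances. Applying Eq.(6) inside the arc where $\sum_jP_{a_j}$ is largest gives $\Pi\le(1+\eta)MN/s$. For small $\eta$ this is less than $(1+\varepsilon)\Pi_*$.

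Conversely, take $y_0=N$ in the construction above. With probability tending to one there are no bad pairs, so Eq.(7) holds for every class with $\tau\equiv n_1$. Cut the disc $|a|\le\rho$ into a fixed number of cells, within each of which $P_a\le(1+\eta)P_{a'}$ for all $a,a'$. Deal the points of each cell in turn to the $M$ classes, and add the point $a_0=0$ to each share. Every share then satisfies

$$\sum P_a\le(1+\eta)\Pi/M+O(1).$$

If $\Pi\le(1-\varepsilon)\Pi_*$ and $\eta$ is small, this implies Eq.(8) for large $N$, and (II) provides the $M$ channels. This proves (C).

We close with the limits of these results. The example uses ideal channels, and nearly ideal ones are unavoidable: if all $T_c\le1-\delta$, the identity $\prod_j|z_j|^2=\prod_c(1-T_c)$ already gives $F_T(y)\le M\ln(1/\delta)/(2y)$. We have also not found the exact optimum in the crossover region where $M$ is comparable with $\sqrt{\ln y}$. For $M\ll\sqrt{\ln y}$, which includes the large-$y$ tail at fixed $M$ in the regime of [2], Eqs.(3,4) determine it to leading order.
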